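\documentclass{article}
\usepackage{times}
\usepackage[margin=1.1in]{geometry}
\usepackage[square,numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\newcommand{\ep}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}[1]{\mathbb{P}\{#1\}}
\newcommand{\One}[1]{\mathbf{1}\{#1\}}
\newcommand{\ch}{\widehat{C}}
\newcommand{\tS}{\tilde{S}}
\newcommand{\dtv}{\mathrm{d}_{\mathrm{TV}}}
\newcommand{\spi}{\texttt{SPI}}
\DeclareMathOperator{\clip}{clip}

\title{A Counting Proof of Coverage for\\ Synthetic-Powered Predictive Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
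\maketitle

\begin{abstract}
Synthetic-powered predictive inference (\spi) calibrates a prediction set on a small real sample and a large synthetic one. Its coverage theorem, due to Bashari et al., was proved by conditioning on the rank of the test score and changing measure for each order statistic. This paper gives a shorter proof that does neither. We count how many real points would be covered if each in turn were the test point. The answer is a clipped count, and a single coupling compares it with the ideal case from both sides. The conclusion is also stronger: the window error $\beta$ is halved, and the averaged distance between order statistics is replaced by the total variation distance between the two score distributions. The original upper bound contains an off-by-one error. We prove it as printed for every choice of sample sizes and levels for which it is true, and in corrected form for all choices.
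\end{abstract}

\section{Introduction}

\subsection{Background and motivation}

Split conformal prediction \citep{papadopoulos,vovk} turns $m$ calibration points into a prediction set with coverage at least $1-\alpha$. For small $m$, this set can be too large to be useful. \citet{spi} proposed \spi, which also draws on $N$ synthetic points. It assigns to each possible rank of the test score a window of synthetic scores, whose width is set by a level $\beta$. The test score is moved into its window and then compared with the synthetic conformal threshold.

Let $P$ and $Q$ be the real and synthetic score distributions, and let $\pi$ be the coverage probability of \spi. The main theorem of \citep[Theorem~3.3]{spi} asserts that, for continuous $Q$,
\begin{equation}\label{eq:original}
1-\alpha-\beta-\ep\;\le\;\pi\;\le\;1-\alpha+\beta+\ep+\frac1{N+1},
\qquad
\ep=\frac1{m+1}\sum_{r=1}^{m+1}\dtv(P_{(r)},Q_{(r)}).
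\end{equation}
Here $P_{(r)}$ and $Q_{(r)}$ are the laws of the $r$-th smallest of $m+1$ independent draws, and $\dtv(P,Q)=\sup_A|P(A)-Q(A)|$.

The original proof first shows that, when $P=Q$, each window is likely to contain its order statistic. It then conditions on the rank of the test score, uses the independence of this rank from the order statistics, and replaces $P_{(r)}$ by $Q_{(r)}$ for every $r$. Finally, it undoes the conditioning and applies a union bound. A second pass gives the other inequality. We ask: \emph{can the coverage be found without analyzing the ranks one at a time?} Earlier work, including the sources of the ideas we use, is discussed in Appendix~\ref{sec:literature}.

\subsection{Preview of the proof and key contributions}

By symmetry, $\pi$ is the expected fraction of the $m+1$ real points that would be covered as the test point. If there are no ties, the number of such points is the number of real scores below a synthetic threshold, clipped to a fixed interval $[a,b]$. Changing one score changes this number by at most one, so passing from $P$ to $Q$ costs at most $\dtv(P,Q)$. Under $Q$, clipping costs at most $\beta/2$ in each direction, because $a$ and $b$ are quantiles. This gives
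\begin{equation}\label{eq:new}
1-\alpha-\frac\beta2-\dtv(P,Q)\;\le\;\pi\;\le\;\frac{\lceil(1-\alpha)(N+1)\rceil+1}{N+1}+\frac\beta2+\dtv(P,Q).
\end{equation}
We always have $\dtv(P,Q)\le\ep$, and the difference can be close to one. The same count also handles ties, which the original statement allows but its proof does not treat.

The original statement needs two corrections, and Section~\ref{sec:examples} gives a counterexample for each. First, the upper bound in \eqref{eq:original} can fail when $\beta<2/(N+1)$. Corollary~\ref{cor:original} proves it for exactly those $(m,N,\alpha,\beta)$ for which it is true. Second, the theorem is worded for exchangeable real data, although the standing model of \citep{spi} is i.i.d. Without independence, $P_{(r)}$ has to be read as the actual law of the $r$-th smallest real score. Proposition~\ref{prop:exch} proves that version.

\section{Problem setup}\label{sec:setup}

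Fix $\alpha,\beta\in(0,1)$ and a real-valued score function $s$. Write $[j]=\{1,\dots,j\}$ and
\[
n=m+1,\qquad k=\lceil(1-\alpha)(N+1)\rceil .
\]
The real scores are $S_i=s(X_i,Y_i)$ for $i\in[n]$, where $(X_n,Y_n)$ is the test point. Unless stated otherwise, they are i.i.d.\ from an arbitrary distribution $P$. The synthetic scores $\tS_1,\dots,\tS_N$ are independent of them and i.i.d.\ from a continuous distribution $Q$. We discard the null event on which two synthetic scores coincide, sort them as $\tS_{(1)}<\dots<\tS_{(N)}$, and set $\tS_{(t)}=+\infty$ for $t>N$.

\subsection{Background: the \spi\ prediction set}

We recall the construction of \citep{spi}. For $r\in[n]$ and $0\le t\le N+1$, let
\[
F_r(t)=\sum_{j=1}^t p_r(j),\qquad
p_r(j)=\binom{j+r-2}{r-1}\binom{N+m-j-r+2}{m-r+1}\Big/\binom{N+n}{n}.
\]
The window of rank $r$ runs between the synthetic ranks $R_r^-\le R_r^+$ given by
\begin{equation}\label{eq:windows}
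R_r^-=\max\{t\in[N+1]:F_r(t-1)\le\tfrac\beta2\},\qquad
R_r^+=\min\{t\in[N+1]:F_r(t)\ge1-\tfrac\beta2\}.
\end{equation}
A candidate score $\eta$ has rank $r=r(\eta)=1+|\{i\in[m]:S_i<\eta\}|$, and is transported to
\begin{equation}\label{eq:T}
T(\eta)=
\begin{cases}
\tS_{(R_r^+)}, & \eta\ge\tS_{(R_r^+)},\\
\max\{\tS_{(j)}:R_r^-\le j\le R_r^+,\ \tS_{(j)}\le\eta\}, & \tS_{(R_r^-)}\le\eta<\tS_{(R_r^+)},\\
\tS_{(R_r^-)}, & \eta<\tS_{(R_r^-)}.
\end{cases}
\end{equation}
The prediction set is $\ch(x)=\{y:T(s(x,y))\le\tS_{(k)}\}$, so its coverage is
\[
\pi=\PP{Y_n\in\ch(X_n)}=\PP{T(S_n)\le\tS_{(k)}}.
\]

\section{Methodology}

\subsection{Reducing the windows to two integers}

For $u\le v$, write $\clip(x;u,v)=\max\{u,\min\{x,v\}\}=\min\{v,\max\{x,u\}\}$. Let $V_1,\dots,V_n$ be i.i.d.\ from $Q$ and independent of the synthetic scores. These \emph{reference scores} stand in for the real ones in the ideal case $P=Q$. Put
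\[
\tau=\tS_{(k+1)},\qquad H=|\{i:V_i<\tS_{(k)}\}|,\qquad H'=|\{i:V_i<\tau\}| .
\]
Let $a$ be the largest and $b$ the smallest integer in $\{0,\dots,n\}$ such that
\begin{equation}\label{eq:ab}
\PP{H<a}\le\beta/2,\qquad \PP{H>b}\le\beta/2 .
\end{equation}
Since $\beta<1$, we have $a\le b$. The windows affect the prediction set only through these two quantiles.

\begin{lemma}\label{lem:rule}
For every $\eta\in\mathbb{R}$, we have $T(\eta)\le\tS_{(k)}$ if and only if
\[
r(\eta)\le b\quad\text{and}\quad\big(r(\eta)\le a\ \text{ or }\ \eta<\tau\big).
\]
\end{lemma}

This is a rank form of the fast formula in \citep[Proposition~3.2]{spi}. We derive it from the definitions in Appendix~\ref{sec:proofs}, which contains all the proofs.

\subsection{Theoretical guarantees}

Define
\[
c=\frac1n\,\E\big[\clip(H';a,b)\big].
\]
All orderings of the reference and synthetic scores are equally likely, so $c$ depends only on $(m,N,\alpha,\beta)$.

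\begin{theorem}[Coverage of \spi]\label{thm:main}
For every $P$ and every continuous $Q$,
\[
|\pi-c|\le\dtv(P,Q),
\qquad\text{and}\qquad
\frac{k}{N+1}-\frac\beta2\;\le\;c\;\le\;\frac{k+1}{N+1}+\frac\beta2 .
\]
In particular, \eqref{eq:new} holds.
\end{theorem}

Thus $c$ is the exact coverage when $P=Q$. This lets us recover \eqref{eq:original} wherever it is valid.

\begin{corollary}[The bounds of Bashari et al.]\label{cor:original}
Fix $m,N,\alpha,\beta$.
\begin{enumerate}
\item[(i)] The lower bound in \eqref{eq:original} holds for all $P$ and all continuous $Q$. So does the upper bound with $2/(N+1)$ in place of $1/(N+1)$.
\item[(ii)] The upper bound in \eqref{eq:original} holds as printed for all such $P,Q$ if and only if $c\le1-\alpha+\beta+1/(N+1)$. This condition is met whenever $\beta\ge2/(N+1)$ or $(1-\alpha)(N+1)$ is an integer.
\end{enumerate}
\end{corollary}

The experiments in \citep{spi} use $\beta=0.4$, for which the condition is met by every $N\ge4$.

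\subsection{Exchangeable real data}

The count behind Theorem~\ref{thm:main} needs only exchangeability, and gives the following result for dependent data.

\begin{proposition}\label{prop:exch}
Let the real scores be exchangeable and independent of the synthetic scores. Define $\ep$ as in \eqref{eq:original}, taking $P_{(r)}$ to be the law of the $r$-th smallest of $S_1,\dots,S_n$. Then $\pi\ge c-\ep$. If the real scores are almost surely distinct, then also $\pi\le c+\ep$, and the bounds of Corollary~\ref{cor:original} carry over.
\end{proposition}

The original proof also relies on distinctness, when it takes the rank of the test score to be uniform.

\begin{remark}
Lemma~\ref{lem:rule} places the coverage event between $\{r(S_n)\le a\}$ and $\{r(S_n)\le b\}$. For exchangeable and distinct real scores, it follows that $a/n\le\pi\le b/n$, however the distinct synthetic scores were produced. By \eqref{eq:duality} below, this is the worst-case bound of \citep[Theorem~3.5]{spi}, obtained by the same argument as there.
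\end{remark}

\section{Examples}\label{sec:examples}

The first two examples show that the corrections are necessary, and the third shows the gain from using $\dtv(P,Q)$. None is needed for the proofs.

\begin{example}[The printed upper bound can fail]
Take $P=Q$, $m=1$, $N=4$, $\alpha=1/2$ and $\beta=1/20$, so that $k=3$. The masses $p_1(j)=(6-j)/15$ and $p_2(j)=j/15$, for $j\in[5]$, all exceed $\beta/2$. Hence $R_r^-=1$ and $R_r^+=5$ for both ranks, and the test point is covered exactly when $S_2<\tS_{(4)}$. So $\pi=4/5$, whereas the upper bound in \eqref{eq:original} is $3/4$.

The error is in the last step of \citep[Appendix~G.2]{spi}. There $\PP{S_n\le\tS_{(k+1)}}$ is bounded by $1-\alpha+1/(N+1)$ under $P=Q$, but for $k\le N$ it equals $(k+1)/(N+1)$.
\end{example}

\begin{example}[Matching marginals are not enough under dependence]
Take $Q=\mathrm{Unif}[0,1]$, $m=1$, $N=99$, $\alpha=0.1$ and $\beta=0.03$. Then $k=90$, and $H$ takes the values $0,1,2$ with probabilities proportional to $55,900,4095$. Hence $a=1$ and $b=2$. Let $S_i=(Z+\delta U_i)\bmod1$, where $\delta>0$ and $Z,U_1,U_2$ are independent draws from $Q$. These scores are exchangeable, almost surely distinct, and have marginal $Q$. Defining $P_{(r)}$ through independent draws would therefore give $\ep=0$ and the upper bound $0.94$. But Lemma~\ref{lem:rule} gives
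\[
\pi=\tfrac12+\tfrac12\,\PP{\max(S_1,S_2)<\tS_{(91)}}\;\longrightarrow\;0.955\qquad\text{as }\delta\to0 .
\]
\end{example}

\begin{example}[The two distances can be far apart]
Let $Q=\mathrm{Unif}[0,1]$ and $P=\mathrm{Unif}[\delta,1+\delta]$ with $0<\delta<1$, so that $\dtv(P,Q)=\delta$. The means of $P_{(r)}$ and $Q_{(r)}$ differ by $\delta$, and their variances are at most $1/(4(n+2))$. Chebyshev's inequality at the midpoint of the means gives $\ep\ge1-2/((n+2)\delta^2)$. Thus \eqref{eq:original} becomes vacuous as $m$ grows, while \eqref{eq:new} does not change.
\end{example}

\section{Discussion}

The coverage theorem for \spi\ comes down to the stability of a clipped count. The transporter enters only through Lemma~\ref{lem:rule}, and the comparison of $P$ with $Q$ does not use the way $a$ and $b$ were chosen. One may therefore pick any integers $0\le a\le b\le n$ and use the rule in that lemma directly. Its coverage is again within $\dtv(P,Q)$ of $\E[\clip(H';a,b)]/n$. A limitation, shared with the original theorem, is that the two samples must be independent. If the synthetic data are selected using the real data, our argument gives only the worst-case bounds.

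\appendix

\section{Related work}\label{sec:literature}

The closest work is \citep{spi}, and we know of no proof of its coverage theorem other than the one given there. The procedure and the idea of comparing with the case $P=Q$ come from that paper. So does the description of \spi\ by a threshold clipped between two real order statistics, which is used there for computation. The later framework of \citep{gespi} takes such a sandwich as its definition. It analyzes a different procedure, which calibrates on the pooled real and synthetic data.

The interleaving count that identifies $F_r$ is classical. It appears in the proof of \citep[Lemma~3.1]{spi}, following \citet{batch}; see also \citet{gazin}. We repeat it because the windows are defined through $F_r$. The variable $H/n$ is the empirical coverage of split conformal prediction on $n$ test points, whose law is studied by \citet{marques}.

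Counting the points that would be covered as the test point is a standard way to prove conformal validity \citep{vovk,barber}, and maximal coupling is a textbook tool \citep{lindvall}. For ordinary conformal prediction, coverage bounds in terms of distances between distributions are well known; see, for example, \citep{barber,paul,ramos}. Our contribution is the observation that for \spi\ the count has the form \eqref{eq:K}, together with its stability \eqref{eq:stable}.

\section{Mathematical proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:rule}}

The $\binom{N+n}{n}$ interleavings of the reference and synthetic scores are equally likely. If exactly $j-1$ synthetic scores precede $V_{(r)}$, the two factors in the numerator of $p_r(j)$ count the arrangements to the left and to the right of $V_{(r)}$. So this event has probability $p_r(j)$, and $F_r(k)=\PP{V_{(r)}<\tS_{(k)}}=\PP{H\ge r}$. By \eqref{eq:windows} and \eqref{eq:ab},
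\begin{equation}\label{eq:duality}
\begin{aligned}
R_r^+\le k&\iff F_r(k)\ge1-\beta/2\iff r\le a,\\
R_r^-\le k&\iff F_r(k)>\beta/2\iff r\le b .
\end{aligned}
\end{equation}
Now let $r=r(\eta)$ and $J=|\{j\in[N]:\tS_j\le\eta\}|$. Definition \eqref{eq:T} says that $T(\eta)=\tS_{(t)}$ with $t=\clip(J;R_r^-,R_r^+)$. We have $t\le k$ exactly when $R_r^-\le k$ and either $R_r^+\le k$ or $J\le k$. Since $J\le k$ means $\eta<\tau$, the lemma follows from \eqref{eq:duality}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Step 1. Count the covered points.}
Let $S_{(1)}\le\dots\le S_{(n)}$ be the sorted real scores, including the test score, and put $S_{(0)}=-\infty$. Then $r(S_n)\le j$ is equivalent to $S_n\le S_{(j)}$. By Lemma~\ref{lem:rule}, the test point is covered exactly when the index $n$ belongs to
\[
\{i:S_i\le S_{(b)}\}\cap\big(\{i:S_i\le S_{(a)}\}\cup\{i:S_i<\tau\}\big).
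\]
Let $K$ be the size of this set, and put $M_j=|\{i:S_i\le S_{(j)}\}|$ and $B=|\{i:S_i<\tau\}|$. The real scores are exchangeable and independent of $\tau$, so every index in $[n]$ is equally likely to belong to the set. The three sets in braces are totally ordered by inclusion. Hence
\begin{equation}\label{eq:K}
\pi=\E[K]/n,\qquad K=\clip(B;M_a,M_b).
\end{equation}

\paragraph{Step 2. Couple.}
Draw i.i.d.\ pairs $(S_i,V_i)$, independent of the synthetic scores, with marginals $P$ and $Q$ and with $\PP{S_i\ne V_i}=\dtv(P,Q)$.\footnote{This is the maximal coupling. With probability $1-\dtv(P,Q)$, draw a common value from the normalized measure $P\wedge Q$. Otherwise, draw the two values from the normalized remainders $P-P\wedge Q$ and $Q-P\wedge Q$.} Let $D=|\{i:S_i\ne V_i\}|$. Clearly $|B-H'|\le D$. The $V_i$ are almost surely distinct, so at most $D+1$ real scores share any one value, which gives $j\le M_j\le j+D$. Moving each argument of a maximum or minimum by at most $D$ moves its value by at most $D$. Therefore
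\begin{equation}\label{eq:stable}
|K-\clip(H';a,b)|\le D .
\end{equation}
Taking expectations and dividing by $n$ gives $|\pi-c|\le\dtv(P,Q)$.

\paragraph{Step 3. Remove the clipping.}
Since $0\le H\le H'\le n$,
\[
H-n\One{H>b}\;\le\;\clip(H';a,b)\;\le\;H'+n\One{H<a}.
\]
Each $V_i$ is equally likely to fall in any of the $N+1$ gaps formed by the synthetic scores. So $\E[H]/n=k/(N+1)$ and $\E[H']/n\le(k+1)/(N+1)$. Taking expectations and using \eqref{eq:ab} gives the bounds on $c$. \qed

\subsection{Proof of Corollary~\ref{cor:original}}

Sorting does not change the number of scores in a set, so $P=\frac1n\sum_rP_{(r)}$ and $Q=\frac1n\sum_rQ_{(r)}$. The triangle inequality gives $\dtv(P,Q)\le\ep$, and hence $|\pi-c|\le\ep$. Also, Theorem~\ref{thm:main} gives
\[
1-\alpha-\frac\beta2\;\le\;c\;\le\;1-\alpha+\frac\beta2+\frac{1+\theta}{N+1},
\qquad \theta=k-(1-\alpha)(N+1)\in[0,1).
\]
This proves (i), and shows that the condition in (ii) is met if $\theta=0$ or $\beta\ge2/(N+1)$. The condition is sufficient because $\pi\le c+\ep$. It is necessary because $P=Q$ gives $\pi=c$ and $\ep=0$. \qed

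\subsection{Proof of Proposition~\ref{prop:exch}}

Identity \eqref{eq:K} still holds. We have $M_j\ge j$, so
\[
K\;\ge\;\clip(B;a,b)=a+\sum_{r=a+1}^b\One{S_{(r)}<\tau},
\]
with equality if the real scores are distinct. The same formula with $V_{(r)}$ in place of $S_{(r)}$ gives $\clip(H';a,b)$. Conditionally on $\tau$, the expectations of the $r$-th terms differ by at most $\dtv(P_{(r)},Q_{(r)})$. Summing over $r$ and dividing by $n$ proves both inequalities. \qed

\end{document}
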